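# THE COST OF DEPTH IN THE RECURSIVE SMOOTHING OF max-TYPE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-type methods benefit from smooth approximations whose Hessians change by at most a factor $e^{\kappa r}$ over a distance $r$. We determine how $\kappa$ must grow with the depth of a recursively defined function. Let $\varphi$ be a maximum of weighted averages of its arguments, iterated on a complete tree of depth $D$. For fixed $\varphi$, large $D$ and small $\varepsilon$, the least $\kappa$ in the supremum norm, among convex $\varepsilon$-approximations on the unit cube, has one of three orders. It is zero if $\varphi$ is linear, of order $D/\varepsilon$ if $\varphi$ is the maximum of two or more coordinates, and of order $D^2/\varepsilon$ in every other case. In the last case, smoothing each node separately is optimal up to a constant. In the Euclidean norm one can do better. Every function built from 1-Lipschitz affine functions by averages and $D$ levels of binary maxima has an $\varepsilon$-approximation on the whole space with $\kappa\le 40D/\varepsilon$, regardless of dimension and width. This order is optimal for approximation on the whole space.

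*Key words and phrases.* Smoothing methods, recursive approximation, Hessian stability, quasi-self-concordance, nested risk measures.

## 1. Introduction

Many nonsmooth functions are obtained by applying a simple operation repeatedly. The high dimensional max function is an iterated binary maximum. The value of a decision tree alternates maxima with expectations. The objective of a risk-averse multistage problem is an iterated risk measure [16]. Birbil, Fang, Frenk and Zhang [4] smoothed the first of these by replacing each binary maximum with the Chen–Harker–Kanzow–Smale (CHKS) function. They proved that the error is at most linear in the depth. Their aim was to apply Newton's method, and they reported experiments on the numerical stability of the scheme. Related recursions are used for sequential games [9] and for dynamic programming [14].

A property that yields global guarantees for Newton's method has since been identified:
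$$\nabla^2 f(x')\preceq e^{\kappa\|x'-x\|}\,\nabla^2 f(x). \tag{1.1}$$
It is known as quasi-self-concordance, and is a form of Hessian stability [2, 5, 11]. Under (1.1) in a Euclidean norm, a smooth convex function with a minimizer at distance $R$ can be minimized by solving about $(\kappa R)^{2/3}$ linear systems, up to logarithmic factors [5, Corollary 12]. It is therefore natural to ask which $\kappa$ recursive smoothing achieves at accuracy $\varepsilon$, and whether any other approximation does better.

The closest results concern one or two levels. The entropy function approximates the maximum of $n$ numbers with $\kappa=2\ln n/\varepsilon$ [5, Lemma 14], and its composition with smoothed norms is treated in [13, Section 4.5]. Logarithmic lower bounds for a single maximum, under Lipschitz-type conditions on the gradient, appear in [6, 17]. Gaussian convolution gives Hessian stability up to an additive term, with an approximation bound that depends on the dimension [10]. We know of no earlier sharp bound in terms of depth.

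The purpose of this paper is to answer both questions. We call the basic operation a *gate*. It may be any maximum of weighted averages, that is, any coherent risk measure on finitely many scenarios [1]. Section 3 shows that stability constants add under composition, so that recursive smoothing achieves $\kappa=O(D^2/\varepsilon)$ at depth $D$. Section 4 contains the main result, Theorem 2. For a fixed gate iterated on a complete tree, with $D$ large and $\varepsilon$ small, it gives the following classification in the supremum norm.

| Gate | Order of the least $\kappa$ |
|---|---|
| linear | $0$ |
| maximum of two or more coordinates | $D/\varepsilon$ |
| any other gate | $D^2/\varepsilon$ |

The lower bounds hold for all convex $C^2$ approximations on the unit cube, recursive or not. The last two cases cannot be told apart by the usual upper bound for first order smoothing, since Nesterov's method [15] gives a gradient Lipschitz constant $O(D/\varepsilon)$ for every gate. The two exceptional gates, expectation and worst case, are also exceptional in the theory of law invariant time consistent risk measures [12].

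Section 5 considers expressions in maxima and averages of affine functions, with distances measured in the Euclidean norm. There a different construction reduces $D^2$ to the optimal order $D$. Examples follow in Section 6.

Regarding notation, $\Delta_m$ is the probability simplex in $\mathbb R^m$, $e_i$ is a unit vector, and $\mathbf 1$ is the vector of ones. We write $\nabla^2f[u,v]$ and $\nabla^3f[h,u,v]$ for derivatives viewed as multilinear forms, and $\mathrm{KL}$ for relative entropy. The norm is $\|\cdot\|_\infty$ unless another is named.

## 2. Preliminary Results on Stable Smoothing

A *gate* is a function
$$\varphi(z)=\max_{q\in Q}\langle q,z\rangle,$$
where $Q\subseteq\Delta_m$ is nonempty, compact and convex. Equivalently, $\varphi$ is sublinear, nondecreasing, and satisfies $\varphi(z+s\mathbf 1)=\varphi(z)+s$. A composition of gates is therefore a gate.

**Definition 1.** A convex $C^3$ function $f:\mathbb R^n\to\mathbb R$ is a *$(\kappa,\varepsilon)$-smoothing* of $F$ if $F\le f\le F+\varepsilon$ and (1.1) holds for all $x,x'$. The *price* $\Pi(F)$ of a gate $F$ is the infimum of $\kappa\varepsilon$ over its smoothings.

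For a convex $C^3$ function, differentiation and Gronwall's inequality show that (1.1) is equivalent to
$$|\nabla^3f(x)[h,u,u]|\le\kappa\|h\|\,\nabla^2f(x)[u,u]. \tag{2.1}$$
If $F$ is sublinear, the rescaling $tf(t^{-1}x)$ of [3, 4] turns a $(\kappa,\varepsilon)$-smoothing into a $(\kappa/t,t\varepsilon)$-smoothing. This is why only the product $\kappa\varepsilon$ matters.

The first lemma shows that a stable Hessian forces stable partial derivatives.

**Lemma 1.** *Let $F$ be the support function of a compact convex set $K$. Let $f$ be a $(\kappa,\varepsilon)$-smoothing of $F$ in any norm, and put $p=\nabla f$.*

1. *We have $p(x)\in K$ and $F(x)-\langle p(x),x\rangle\le\varepsilon$.*
2. *If $F$ is nondecreasing in $x_i$, then $0\le p_i(x')\le e^{\kappa\|x'-x\|}p_i(x)$.*
3. *If $F$ is a gate and the norm is $\|\cdot\|_\infty$, then*
$$\sum_j|\partial_{ij}f|\le\kappa p_i,\qquad \nabla^2f[u,u]\le\kappa\sum_ip_iu_i^2 .$$

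*Proof.* By convexity,
$$\langle p(x),u\rangle\le\lim_{s\to\infty}s^{-1}\big(f(x+su)-f(x)\big)=F(u)$$
for all $u$. Hence $p(x)\in K$. Also $\langle p(x),x\rangle\ge f(x)-f(0)\ge F(x)-\varepsilon$. This proves (1).

The convex function $s\mapsto f(x-se_i)$, $s\ge0$, stays within a bounded distance of $sF(-e_i)$. Its derivative therefore tends to $F(-e_i)\le0$, and
$$p_i(x)=-F(-e_i)+\int_0^\infty\partial_{ii}f(x-se_i)\,ds .$$
Applying (1.1) under the integral gives (2).

Differentiating (2) gives $|\langle\nabla p_i,h\rangle|\le\kappa\|h\|_\infty p_i$, which is the first inequality in (3). The second follows from $2|u_iu_j|\le u_i^2+u_j^2$. □

**Lemma 2.** *Every gate $\varphi$ on $\mathbb R^m$ satisfies $\Pi(\varphi)\le m$.*

*Proof.* Given $\eta>0$, convolution with a symmetric mollifier gives a smooth convex $g$ with $\varphi\le g\le\varphi+\eta$ and with bounded derivatives of every positive order. Let $Z$ have density $\rho(z)\propto e^{-\|z\|_\infty}$, the noise used in [8], and put $f=g*\rho$. Since
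$$\nabla^2f(x)=\int\nabla^2g(z)\rho(x-z)\,dz,$$
relation (1.1) holds with $\kappa=1$. Moreover, $g\le f\le g+\mathbb E\|Z\|_\infty=g+m$. □

We shall use two explicit smoothings. The entropy function $t\ln\sum_ie^{z_i/t}$ is a $(2/t,\,t\ln m)$-smoothing of $\max_iz_i$ [5, Lemma 14]. The CHKS function is
$$c_t(z_1,z_2)=\tfrac12\Big(z_1+z_2+\sqrt{(z_1-z_2)^2+t^2}\Big).$$
Put
$$w(s)=\tfrac12\Big(1+\frac{s}{\sqrt{1+s^2}}\Big),\qquad\text{so that}\qquad w'(s)=\tfrac12(1+s^2)^{-3/2}.$$
With $s=(z_1-z_2)/t$ we have
$$\nabla c_t=(w(s),w(-s)),\qquad\nabla^2c_t[u,u]=t^{-1}w'(s)(u_1-u_2)^2. \tag{2.2}$$
The function $\ln w'$ is $\frac32$-Lipschitz. So is $\ln w$, because $w(s)=\int_{-\infty}^0w'(s+r)\,dr$. In particular, $c_t$ is a $(3/t,\,t/2)$-smoothing of $\max\{z_1,z_2\}$.

## 3. Recursive Smoothing

We now show that composition increases the stability constant additively. The inner functions may share variables.

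**Theorem 1.** *Let $f$ be a $(\kappa,\varepsilon)$-smoothing of a gate $\varphi$ on $\mathbb R^m$. For $i=1,\dots,m$, let $g_i$ be an $(M,\varepsilon')$-smoothing of a gate $F_i$ on $\mathbb R^n$. Then $G=f(g_1,\dots,g_m)$ is an $(M+2\kappa,\ \varepsilon+\varepsilon')$-smoothing of $\varphi(F_1,\dots,F_m)$.*

*Proof.* By Lemma 1(1), $f$ is nondecreasing, so $G$ is convex. The error bound follows because $\varphi$ is nondecreasing and commutes with the addition of constants.

Fix $x$, $u$ and $h$ with $\|h\|_\infty=1$. The derivatives of $f$ below are taken at $(g_i(x))_i$. Put
$$p=\nabla f,\quad a_i=\langle\nabla g_i,u\rangle,\quad b_i=\langle\nabla g_i,h\rangle,\quad c_i=\nabla^2g_i[h,u].$$
Then $\|b\|_\infty\le1$ and $\nabla^2G[u,u]=U+V$, where
$$U=\sum_ip_i\nabla^2g_i[u,u],\qquad V=\nabla^2f[a,a].$$
One more differentiation gives
$$\nabla^3G[h,u,u]=\sum_i(\nabla^2f\,b)_i\,\nabla^2g_i[u,u]+\sum_ip_i\nabla^3g_i[h,u,u]+\nabla^3f[b,a,a]+2\nabla^2f[a,c].$$
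By Lemma 1(3) and (2.1), the first three terms are at most $\kappa U$, $MU$ and $\kappa V$ in absolute value.

Lemma 1(3), applied to $g_i$, gives $\nabla^2g_i[h,h]\le M$. Hence $c_i^2\le M\nabla^2g_i[u,u]$ by the Cauchy–Schwarz inequality. The same lemma, applied to $f$, now gives $\nabla^2f[c,c]\le\kappa MU$. The last term is therefore at most
$$2\sqrt{\kappa MUV}\le\kappa U+MV$$
in absolute value. The four bounds sum to at most $(M+2\kappa)(U+V)$. □

Consider an expression arranged in layers. Layer $0$ consists of the coordinates, and each function in layer $j$ is a gate applied to functions from earlier layers.

**Corollary 1.** *If every gate used in layer $j$ has price at most $\Pi_j$, then every function $F$ in layer $D$ satisfies*
$$\Pi(F)\le2\Big(\sum_{j=1}^D\sqrt{\Pi_j}\Big)^2 .$$

*Proof.* Let $s_j>\sqrt{\Pi_j}$. After rescaling, every gate in layer $j$ has an $(s_j,s_j)$-smoothing. Theorem 1 and induction give a $(2\sum_js_j,\ \sum_js_j)$-smoothing of $F$. □

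Weighted averages need no smoothing, and they increase neither parameter. Suppose an expression consists of averages and binary maxima, with at most $D$ maxima on any path. Replacing each maximum by $c_t$, as in [4], then gives a $(6D/t,\,Dt/2)$-smoothing. At accuracy $\varepsilon$ this is
$$\kappa=3D^2/\varepsilon. \tag{3.1}$$

## 4. Optimality of Recursive Smoothing

For a gate $\varphi$ on $\mathbb R^m$, define $\varphi^{[1]}=\varphi$ and
$$\varphi^{[D]}(x^{(1)},\dots,x^{(m)})=\varphi\big(\varphi^{[D-1]}(x^{(1)}),\dots,\varphi^{[D-1]}(x^{(m)})\big).$$
The $m^D$ variables are indexed by the leaves $\ell=(i_1,\dots,i_D)$ of the complete $m$-ary tree. The internal nodes on the path to $\ell$ are $v_j=(i_1,\dots,i_{j-1})$, for $1\le j\le D$.

The lower bounds need less than Definition 1 requires. Let $B$ be the cube $\{\|x\|_\infty\le1\}$. Denote by $\kappa^*(F,\varepsilon)$ the infimum of all $\kappa$ for which some convex $C^2$ function on $B$ satisfies $|f-F|\le\varepsilon$ and (1.1) on $B$.

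We first show that the gradient of an approximation is close to a nearly optimal strategy on the tree.

**Lemma 3.** *Let $\psi$ be a gate with defining set $Q$, and let $F=\psi^{[D]}$. Let $f$ be convex and differentiable on $B$, with $|f-F|\le\varepsilon$. If $\|x\|_\infty\le\frac12$, there is a probability distribution $p$ on the leaves such that*
$$\|\nabla f(x)-p\|_1\le4\varepsilon,\qquad F(x)-\langle p,x\rangle\le4\varepsilon .$$
*Moreover, at every internal node $v$ of positive mass, the conditional distribution $q_v$ of the next step belongs to $Q$.*

*Proof.* Let $K$ be the defining set of the gate $F$. For $\|u\|_\infty\le\frac12$,
$$\langle\nabla f(x),u\rangle\le f(x+u)-f(x)\le F(u)+2\varepsilon .$$
By the minimax theorem, some $p\in K$ satisfies $\frac12\|\nabla f(x)-p\|_1\le2\varepsilon$. The second inequality follows from $\langle\nabla f(x),x\rangle\ge f(x)-f(0)\ge F(x)-2\varepsilon$.

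Now let $\psi(z)=0$. Assign the value $z_i$ to the leaves below child $i$ of $v$, and zero to all other leaves. The function $F$ vanishes at this vector, so $\langle q_v,z\rangle\le0$. Adding constants gives $\langle q_v,z\rangle\le\psi(z)$ for all $z$. Thus $q_v\in Q$. □

Call a gate $\psi$ *mixed* if it has two points of differentiability $\xi^0,\xi^1$ and an index $i^*$ such that
$$\psi(\xi^0)=\psi(\xi^1)=0,\qquad\xi^0_{i^*}=\xi^1_{i^*},\qquad\partial_{i^*}\psi(\xi^0)\ne\partial_{i^*}\psi(\xi^1). \tag{4.1}$$
Thus the weight of one argument can be changed while that argument and the output stay fixed. Such changes can be made at many nodes of a path, at the cost of a single change in the supremum norm.

**Lemma 4.** *If a gate $\varphi$ is neither linear nor a maximum of coordinates, then $\varphi^{[2]}$ is mixed.*

*Proof.* Since $\varphi$ is not linear, there are points of differentiability $\alpha^0,\alpha^1$ and an index $i$ with $\partial_i\varphi(\alpha^0)\ne\partial_i\varphi(\alpha^1)$.

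The points of differentiability with pairwise distinct coordinates are dense. Suppose the gradient at each of them were a unit vector $e_k$, and let $I$ be the set of indices that occur. At these points we would have $\varphi(z)=\max_{k\in I}z_k$. By continuity this would hold everywhere, which is excluded. Hence at one such point $\zeta$ the gradient has at least two positive entries.

Subtract constants so that $\varphi$ vanishes at $\alpha^0$, $\alpha^1$ and $\zeta$. The coordinates of $\zeta$ are distinct, so some $j$ has $\partial_j\varphi(\zeta)>0$ and $\zeta_j\neq0$. Choose $\lambda_0,\lambda_1>0$ with
$$\alpha^0_i+\lambda_0\zeta_j=\alpha^1_i+\lambda_1\zeta_j,$$
and put $\xi^b_{(k,l)}=\alpha^b_k+\lambda_b\zeta_l$. The inner gates take the values $\alpha^b_k$, so $\varphi^{[2]}(\xi^b)=0$. By the chain rule, $\varphi^{[2]}$ is differentiable at $\xi^b$, with partial derivatives $\partial_k\varphi(\alpha^b)\,\partial_l\varphi(\zeta)$. Thus (4.1) holds with $i^*=(i,j)$. □

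The next proposition is the main step. It says that the curvature of every convex approximation changes by a factor exponential in $D$ over a distance of order $\varepsilon/D$. The counting in Step 4 is related to the packing arguments of differential privacy [8].

**Proposition 1.** *For every mixed gate $\psi$ there are constants $c,C,\varepsilon_0,D_0>0$ with the following property. Let $D\ge D_0$ and $0<\varepsilon\le\varepsilon_0$. Let $f$ be convex and $C^2$ on $B$, with $|f-\psi^{[D]}|\le\varepsilon$. If $\Lambda\ge1$ and*
$$\nabla^2f(x')\preceq\Lambda\nabla^2f(x)\quad\text{whenever }x,x'\in B,\ \|x'-x\|_\infty\le C\varepsilon/D, \tag{4.2}$$
*then $\Lambda\ge e^{cD}$.*

*Proof.* We first fix the constants. Scale the points in (4.1) by a common factor so that $\|\xi^b\|_\infty\le\frac12$. Put $q^b=\nabla\psi(\xi^b)$, and label the points so that
$$\delta:=q^1_{i^*}-q^0_{i^*}>0.$$
The loss $d_b(q)=-\langle q,\xi^b\rangle$ is nonnegative on $Q$. By differentiability, it vanishes only at $q^b$. Hence
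$$\beta:=\min_{q\in Q}\big(d_0(q)+d_1(q)\big)\in(0,1].$$

Let $\eta=\delta^2/6144$ and $\pi^b=(1-\eta)q^b+\eta\mathbf 1/m$, where $m$ is the number of arguments of $\psi$. The function $\mathrm{KL}(\cdot\,\|\,\pi^b)$ is continuous on $Q$. Its value at $q^b$ is at most $-\ln(1-\eta)<2\eta$. By compactness, there is $C_1>0$ such that
$$\mathrm{KL}(q\,\|\,\pi^b)\le2\eta+C_1d_b(q)\qquad(q\in Q,\ b=0,1). \tag{4.3}$$
Set
$$\theta=\min\Big\{\frac\beta{20},\frac{\delta^2}{3072\,C_1}\Big\},\qquad\varepsilon_0=\frac\theta4,\qquad C=\frac4\theta,\qquad a=\frac{C\varepsilon}D .$$
Then $a\le1/D$ and $4\varepsilon\le\theta$.

*Step 1: a random point.* Attach an independent fair bit $\omega_v$ to every internal node, and define
$$x(\omega)_\ell=a\sum_{j=1}^D\xi^{\,\omega_{v_j}}_{i_j}.$$
Then $\|x(\omega)\|_\infty\le\frac12$. Since $\psi(\xi^b)=0$, backward induction gives $\psi^{[D]}(x(\omega))=0$.

Let $p(\omega)$ and $q_v(\omega)$ be given by Lemma 3 at $x(\omega)$. Let $P$ be the law of $(\omega,\ell)$ when $\ell$ is drawn from $p(\omega)$. The expected losses
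$$r_j=\mathbb E_P\,d_{\omega_{v_j}}\big(q_{v_j}(\omega)\big)\ge0$$
satisfy $a\sum_jr_j=-\mathbb E\langle p(\omega),x(\omega)\rangle\le4\varepsilon$. Therefore
$$\sum_{j=1}^Dr_j\le\theta D. \tag{4.4}$$
Choose $L$ with $\lfloor D/2\rfloor\le L<D$ and $r_{L+1}\le2\theta$. For $D\ge2$ we have $L\ge D/3$.

In the rest of the proof, $v=(i_1,\dots,i_L)$ ranges over the nodes at distance $L$ from the root. Define
$$J(v)=\{j\le L:i_j=i^*\},\qquad S(\omega,v)=\sum_{j\in J(v)}(2\omega_{v_j}-1),$$
and let $\mathcal E=\{(\omega,v):S(\omega,v)\ge\delta L/8\}$. We regard $\mathcal E$ as an event for $(\omega,\ell)$ by taking $v=v_{L+1}$.

*Step 2: accuracy makes $\mathcal E$ likely.* Let $P_0$ be the law of $(\omega,\ell)$ when the step from each node is drawn from $\pi^b$, where $b$ is the bit at that node. The chain rule for relative entropy, together with (4.3) and (4.4), gives
$$\mathrm{KL}(P\,\|\,P_0)\le(2\eta+C_1\theta)D\le\delta^2L/512 .$$
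Under $P_0$ the pairs $(\omega_{v_j},i_j)$ are independent and identically distributed. Thus $S$ is a sum of $L$ independent variables in $[-1,1]$, each with mean $(1-\eta)\delta/2\ge\delta/4$. Hoeffding's inequality gives
$$P_0(\mathcal E^c)\le e^{-\delta^2L/128}.$$
The standard inequality $P(A)\ln(1/P_0(A))\le\mathrm{KL}(P\,\|\,P_0)+\ln2$ now shows that, for large $D$,
$$P(\mathcal E)\ge\tfrac12. \tag{4.5}$$

*Step 3: a fixed share of the curvature lies on $\mathcal E$.* Let $u_v$ equal $\xi^1_i-\xi^0_i$ on the leaves below child $i$ of $v$, and zero elsewhere. These vectors have disjoint supports and norm at most one. Let $\omega^{v,b}$ be $\omega$ with the bit at $v$ set to $b$. Since $x(\omega^{v,1})-x(\omega^{v,0})=au_v$, we have
$$\begin{aligned}\rho_v(\omega)&:=\big\langle\nabla f(x(\omega^{v,1}))-\nabla f(x(\omega^{v,0})),u_v\big\rangle\\&=a\int_0^1\nabla^2f\big(x(\omega^{v,0})+sau_v\big)[u_v,u_v]\,ds\ \ge0 .\end{aligned} \tag{4.6}$$

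Let $\mathcal A$ be a set of pairs $(\omega,v)$ in which membership does not depend on the bit $\omega_v$. Averaging over that bit gives
$$\rho(\mathcal A):=\tfrac12\,\mathbb E\sum_v1_{\mathcal A}\,\rho_v=\mathbb E\Big\langle\nabla f(x(\omega)),\ \sum_v1_{\mathcal A}\,(2\omega_v-1)u_v\Big\rangle .$$
The last sum has norm at most one. Replacing $\nabla f(x(\omega))$ by $p(\omega)$ therefore changes the right side by at most $4\varepsilon\le\theta$. In particular, the set $\Omega$ of all pairs satisfies $\rho(\Omega)\le2$.

If $\omega_v=b$, then $\langle p(\omega),(2b-1)u_v\rangle$ is the mass of $v$ multiplied by
$$d_{1-b}(q_v)-d_b(q_v)\ge\beta-2d_b(q_v).$$
Taking $\mathcal A=\mathcal E$ and using (4.5), we obtain
$$\rho(\mathcal E)\ge\beta P(\mathcal E)-2r_{L+1}-\theta\ge\beta/2-5\theta\ge\beta/4. \tag{4.7}$$

*Step 4: stability limits this share.* Fix $v$, and change any subset of the bits $\omega_{v_j}$ with $j\in J(v)$. We claim that $x(\omega)$ moves by at most $a$.

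To see this, consider the sum that defines one coordinate. As long as the leaf follows the path to $v$, the terms do not change, because $\xi^0_{i^*}=\xi^1_{i^*}$. The term at which it leaves that path changes by at most $a$. The later terms involve none of the changed bits. This proves the claim.

By (4.2) and (4.6), these changes multiply $\rho_v$ by at most $\Lambda$. With all other bits fixed, $\rho_v$ is thus at most $\Lambda$ times its average over the bits indexed by $J(v)$. By Hoeffding's inequality, at most a fraction $e^{-\delta^2L/128}$ of their values satisfy $S\ge\delta L/8$. Averaging over the other bits and summing over $v$ gives
$$\rho(\mathcal E)\le\Lambda e^{-\delta^2L/128}\rho(\Omega).$$
Together with (4.7), this yields $\Lambda\ge(\beta/8)e^{\delta^2D/384}$. The result follows with $c=\delta^2/768$ and $D_0$ large. □

We can now classify all gates.

**Theorem 2.** *For every gate $\varphi$ there are constants $c,C,\varepsilon_0,D_0>0$, depending only on $\varphi$, such that the following holds for $D\ge D_0$ and $0<\varepsilon\le\varepsilon_0$.*

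1. *If $\varphi$ is linear, then $\kappa^*(\varphi^{[D]},\varepsilon)=0$.*
2. *If $\varphi(z)=\max_{i\in I}z_i$ with $|I|\ge2$, then $cD/\varepsilon\le\kappa^*(\varphi^{[D]},\varepsilon)\le CD/\varepsilon$.*
3. *In every other case, $cD^2/\varepsilon\le\kappa^*(\varphi^{[D]},\varepsilon)\le CD^2/\varepsilon$.*

*The upper bounds are attained by smoothings on the whole space. In case (3) it suffices to use one smoothing of $\varphi$ at every node.*

*Proof.* In case (1), the function $\varphi^{[D]}$ is itself linear.

In case (3), Lemma 2 and rescaling give a smoothing of $\varphi$ with error $\varepsilon/D$ and stability constant $(m+1)D/\varepsilon$. Theorem 1 then gives the upper bound.

For the lower bound, first let $D$ be even. By Lemma 4, Proposition 1 applies to $\psi=\varphi^{[2]}$ at depth $D/2$. Denote its constants by $c'$ and $C'$. Relation (1.1) implies (4.2) with $\Lambda=e^{2\kappa C'\varepsilon/D}$, so
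$$2\kappa C'\varepsilon/D\ge c'D/2.$$
For odd $D$, restrict to vectors that are constant on each group of sibling leaves. This embeds the problem of depth $D-1$ isometrically.

In case (2), $\varphi^{[D]}$ is the maximum of $N=|I|^D$ coordinates, and the entropy function gives the upper bound. Let $f$ be admissible with constant $\kappa$, and put $a=16\varepsilon\le1$. For each of the $N$ coordinates, convexity gives
$$\partial_if(ae_i)\ge\frac{f(ae_i)-f(0)}a\ge\frac78,\qquad\partial_if(-ae_i)\le\frac{f(0)-f(-ae_i)}a\le\frac18 .$$
Hence $\partial_{ii}f(0)\ge\frac3{8a}e^{-\kappa a}$. Averaging over signs, we find a sign vector $h$ with $\nabla^2f(0)[h,h]\ge\frac{3N}{8a}e^{-\kappa a}$. It follows that
$$\tfrac38aNe^{-2\kappa a}\le f(ah)+f(-ah)-2f(0)\le2a+4\varepsilon=\tfrac94a .$$
Thus $\kappa\ge\ln(N/6)/(32\varepsilon)$. □

## 5. Recursive Smoothing in the Euclidean Norm

In applications the arguments of the outer function are often affine functions of a Euclidean variable. One may then smooth the composite directly. We show that this saves a full factor $D$.

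**Definition 2.** A *nested function of depth $0$* on $\mathbb R^d$ is an affine function whose gradient has Euclidean norm at most one. The maximum of two nested functions has depth one more than the larger of their depths. A weighted average of finitely many nested functions has the largest of their depths.

Depth refers to a given expression. The number of terms in an average is not restricted, so the depth does not bound the number of affine pieces.

For a nested function $F$ and $t>0$, let $F^t$ be obtained by replacing every maximum of depth $j$ with $c_{2^jt}$. If $F$ has depth at most $j$, induction gives
$$0\le F^t-F\le2^jt. \tag{5.1}$$
The vector of affine inputs is 1-Lipschitz from the Euclidean norm to the supremum norm. Theorem 1 therefore shows that $F^t$ satisfies (1.1) in the Euclidean norm with constant
$$\sum_{j\ge1}\frac6{2^jt}=\frac6t. \tag{5.2}$$
The geometric choice of parameters lets us compare the Hessians of two such smoothings.

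**Lemma 5.** *If $F$ is a nested function of depth at most $j$ and $0<t\le T$, then at every point and for every $u$,*
$$\langle\nabla F^t-\nabla F^T,u\rangle^2\le200^j\,T\,\nabla^2F^T[u,u],\qquad\nabla^2F^t\preceq200^j\,\frac Tt\,\nabla^2F^T .$$

*Proof.* We use induction on the expression. Both claims are trivial for affine functions, and both are preserved by averages.

Let $F=\max\{F_1,F_2\}$ have depth $j$. Put
$$\tau=2^jt,\quad\Theta=2^jT,\quad z=F_1^t-F_2^t,\quad Z=F_1^T-F_2^T.$$
By (5.1), $|z-Z|\le\Theta$. According to (2.2), the weights and curvatures of the two smoothed gates are
$$p_{1,2}=w(\pm z/\tau),\quad\gamma=\frac{w'(z/\tau)}\tau,\qquad P_{1,2}=w(\pm Z/\Theta),\quad\Gamma=\frac{w'(Z/\Theta)}\Theta .$$
For $\lambda\ge1$ we have $w(\lambda s)\le2w(s)$ and $w'(\lambda s)\le w'(s)$. The functions $\ln w$ and $\ln w'$ are $\frac32$-Lipschitz, and $e^{3/2}<5$. Using also $\Theta\ge2T$, we obtain
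$$p_i\le10P_i,\qquad\gamma\le5\,\frac Tt\,\Gamma,\qquad T\,\Gamma\le P_i. \tag{5.3}$$
With $s=Z/\Theta$ we have $\min_iP_i\le2P_1P_2=\frac12(1+s^2)^{-1}$. Hence $(\min_iP_i)^2\le\Theta\Gamma/2$. Since $|p_1-P_1|=|p_2-P_2|\le9\min_iP_i$, it follows that
$$(p_1-P_1)^2\le41\,\Theta\,\Gamma. \tag{5.4}$$

Write
$$a_i=\langle\nabla F_i^t-\nabla F_i^T,u\rangle,\quad b=\langle\nabla F_1^T-\nabla F_2^T,u\rangle,\quad U=\sum_iP_i\nabla^2F_i^T[u,u].$$
Then $\nabla^2F^T[u,u]=U+\Gamma b^2$. By (5.3), (5.4) and the induction hypothesis,
$$\begin{aligned}\langle\nabla F^t-\nabla F^T,u\rangle^2&=\big(p_1a_1+p_2a_2+(p_1-P_1)b\big)^2\\&\le20\cdot200^{j-1}\,TU+82\cdot2^j\,T\,\Gamma b^2 .\end{aligned}$$
This implies the first claim. Similarly, using $(b+a_1-a_2)^2\le3(b^2+a_1^2+a_2^2)$,
$$\begin{aligned}\nabla^2F^t[u,u]&=\sum_ip_i\nabla^2F_i^t[u,u]+\gamma(b+a_1-a_2)^2\\&\le\frac Tt\Big(10\cdot200^{j-1}U+15\,\Gamma b^2+15\cdot200^{j-1}U\Big).\end{aligned}$$
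This implies the second claim. □

The construction has two stages. We first mix an accurate smoothing with a small multiple of a coarse one. Over distances of order $\varepsilon$, the Hessian of the mixture varies by a factor $e^{O(D)}$. A Gaussian convolution then spreads this variation evenly.

**Theorem 3.** *For $D\ge1$ and $\varepsilon>0$, every nested function of depth at most $D$ on $\mathbb R^d$ has a $(40D/\varepsilon,\ \varepsilon)$-smoothing in the Euclidean norm. Conversely, every Euclidean $(\kappa,\varepsilon)$-smoothing of $\max\{y_1,\dots,y_{2^D}\}$, a nested function of depth $D$, satisfies $\kappa\ge D/(10\varepsilon)$.*

*Proof.* Put $T=\varepsilon/4$, $t=2^{-D}T$ and $\sigma=T/\sqrt D$. With $X$ a standard Gaussian vector, define
$$g=(1-2^{-D})F^t+2^{-D}F^T,\qquad f(y)=\mathbb E\,g(y+\sigma X).$$
The function $f$ is smooth and convex.

We first bound the error. Relation (5.1) gives $F\le g\le F+2T$. To control the convolution we use the exponential moment method of [7]. For a nested function of depth at most $j$ and for $\lambda>0$,
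$$\mathbb E\exp\big(\lambda(F(y+\sigma X)-F(y))\big)\le2^je^{\lambda^2\sigma^2/2}.$$
Indeed, this is clear for affine functions, and Jensen's inequality preserves it under averages. The increment of a maximum is at most the larger of the two increments, so a maximum at most doubles the bound. Jensen's inequality and optimization over $\lambda$ now give
$$0\le\mathbb E F(y+\sigma X)-F(y)\le\sigma\sqrt{2D\ln2}\le2T.$$
Hence $F\le f\le F+\varepsilon$.

We next prove stability. By Lemma 5,
$$2^{-D}\nabla^2F^T\preceq\nabla^2g\preceq400^D\,\nabla^2F^T.$$
Together with (5.2), this gives
$$\nabla^2g(y+h)\preceq800^De^{6\|h\|_2/T}\,\nabla^2g(y). \tag{5.5}$$
Averaging shows that $f$ also satisfies (5.5).

Fix $u$ and put $W(y)=\nabla^2f(y)[u,u]$. This is the Gaussian convolution of a bounded nonnegative function, so it is either identically zero or everywhere positive. In the latter case, $\ln W(y)+\|y\|_2^2/(2\sigma^2)$ is the logarithm of a Laplace transform and is therefore convex. Consequently,
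$$\langle\nabla\ln W(y),h\rangle\le\ln\frac{W(y+h)}{W(y)}+\frac{\|h\|_2^2}{2\sigma^2}\le D\ln800+\frac{6\|h\|_2}T+\frac{D\|h\|_2^2}{2T^2}.$$
Maximizing over $\|h\|_2=4T$ gives
$$\|\nabla\ln W\|_2\le\frac{15D+24}{4T}\le\frac{10D}T=\frac{40D}\varepsilon,$$
which implies (1.1).

For the converse, put $N=2^D$ and $p=\nabla f$. We may assume $\kappa>0$. By Lemma 1(1), some $i$ has $p_i(0)\le1/N$. With $a=\ln N/(2\kappa)$, Lemma 1(2) gives $p_i(ae_i)\le N^{-1/2}$. Lemma 1(1) then yields
$$\varepsilon\ge a(1-N^{-1/2})\ge\frac{D\ln2}{2\kappa}\,(1-2^{-1/2})\ge\frac D{10\kappa}.\qquad\square$$

## 6. Examples

Case (3) of Theorem 2 includes the average of the $k$ largest of $m$ numbers, for $1<k<m$. Its iterate is the nested conditional value at risk. It also includes the binary gate $\frac12\max\{z_1,z_2\}+\frac14(z_1+z_2)$.

The constants in Theorem 2 depend on the gate. Our first example gives explicit constants for decision trees. It shows that Corollary 1 is also sharp in the number of actions.

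**Example 1.** *Let $m\ge2$ and $\varphi(z)=\max_{i\le m}\frac12(z_{i,0}+z_{i,1})$. For every $D\ge1$,*
$$\frac{D^2\ln m}{200}\le\Pi(\varphi^{[D]})\le4D^2\ln m .$$

The entropy function gives $\Pi(\varphi)\le2\ln m$, so the upper bound follows from Corollary 1.

For the lower bound, rescale a smoothing $f$ so that $\kappa=1$. By averaging, we may assume that $f$ is invariant under the permutations of the leaves that preserve $\varphi^{[D]}$. A leaf is a sequence of pairs $(i_j,s_j)$ with $i_j\le m$ and $s_j\in\{0,1\}$. Put
$$k_j=s_j+1_{\{i_j=1\}},\qquad x_\ell=a\sum_jk_j,\qquad a=\frac{D\ln m}{20}.$$
Draw a leaf from $p=\nabla f(x)$. Since $p$ belongs to the defining set of $\varphi^{[D]}$, each $s_j$ is a fair bit. Let $Y=\#\{j:i_j\ne1\}$. As $\varphi^{[D]}(x)=3aD/2$, Lemma 1(1) gives $a\,\mathbb EY\le\varepsilon$.

Suppose two leaves $\ell,\ell'$ have the same sequence $(k_j)$. At each node on the path to $\ell$, apply a symmetry of $\varphi$ that maps $(i_j,s_j)$ to $(i_j',s_j')$. At the other nodes apply the identity. The resulting permutation maps $\ell$ to $\ell'$. For any leaf it changes at most one $k_j$, so it moves $x$ by at most $2a$. Lemma 1(2) gives $p_{\ell'}\le e^{2a}p_\ell$.

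Let $N=\#\{j:k_j=1\}$ and $W=\#\{j:(i_j,s_j)=(1,0)\}$. Under the uniform law on the leaves with a given sequence $(k_j)$, the variable $W$ is binomial with parameters $N$ and $1/m$. Under $p$ we therefore have
$$\mathbb E\big[m^W\mid(k_j)\big]\le e^{2a}(2-1/m)^N\le e^{2a}m^{3N/5}.$$
Jensen's inequality gives $\mathbb EW\le D/10+\frac35\mathbb EN$. We also have $N\le W+Y$ and $\mathbb EW+\mathbb EY\ge D/2$. These three inequalities imply $\mathbb EY\ge D/10$. Hence $\varepsilon\ge D^2\ln m/200$.

The second example shows that tuning one parameter per level cannot replace the construction of Theorem 3.

**Example 2.** *There is a nested function of depth $D$ with the following property. If every maximum of depth $j$ is replaced by $c_{t_j}$, for any $t_1,\dots,t_D>0$, then the resulting smoothing has $\kappa\varepsilon\ge D^2/8$ in the Euclidean norm.*

In the variables $z,y,b_1,\dots,b_D$, put
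$$F_0=z,\qquad F_j=\tfrac12\max\Big\{F_{j-1},\frac{y+b_j}2\Big\}+\tfrac12\Big(-\frac y2\Big).$$
Let $F$ be the average of $F_D$ and a balanced binary maximum of $2^D$ further variables. Setting those variables equal shows that $\varepsilon\ge\frac14\sum_jt_j$.

Let $g_j$ be the smoothed version of $F_j$, and put $s_j=g_{j-1}-(y+b_j)/2$. By induction $\partial_yg_j\le0$, so $\partial_ys_j\le-\frac12$. The derivative of the smoothing with respect to $z$ is
$$2^{-D-1}\prod_jw(s_j/t_j).$$
Choose the $b_j$ successively so that every $s_j$ vanishes. Since $w'(0)=w(0)$, Lemma 1(2) gives $\kappa\ge\frac12\sum_jt_j^{-1}$. The Cauchy–Schwarz inequality now gives $\kappa\varepsilon\ge D^2/8$.

## 7. Conclusion

We have determined how depth affects the Hessian stability of smooth approximations. In the supremum norm, recursive smoothing costs order $D^2/\varepsilon$. On deep complete trees and for small $\varepsilon$, no convex approximation improves on this order unless the gate is linear or a maximum of coordinates. The logarithmic stability bound of the entropy function is thus special to the max function among nonlinear iterated gates. In the Euclidean norm, every expression in averages and binary maxima of depth $D$ can be smoothed as well as a single maximum of $2^D$ numbers, up to an absolute constant.

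These are statements about approximations, and they do not bound the iteration count of every Newton-type algorithm from below. Two questions remain. Our lower bounds use exponentially many leaves, and we do not know the optimal order in the supremum norm for deep expressions of small size, such as Markov decision problems with few states. In addition, the smoothing of Theorem 3 involves a Gaussian integral. It would be useful to obtain the same bound with a function that is as cheap to evaluate as the original recursion.
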